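# Tight Bounds on Langevin Critic Updates in Optimistic Actor-Critic for Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. (2026) showed that an off-policy actor-critic method with a log-linear actor and a Langevin Monte Carlo (LMC) critic is $\widetilde O(K^{-1/2})$-suboptimal after $K$ episodes in a linear MDP. Their guarantee uses up to $\widetilde\Theta(K)$ Langevin updates per episode, whereas implementations use a constant number. We show that this cost is necessary for the algorithm. With $J\le K$ updates per episode, its worst-case suboptimality is $\widetilde\Theta(\min\{1,\sqrt K/J\})$. Dividing the prescribed number of updates by a polylogarithmic factor already causes linear regret. For non-decreasing schedules, the $\widetilde O(\epsilon^{-2})$ sample complexity requires $\widetilde\Omega(\epsilon^{-4})$ critic updates. The lower bound holds in a deterministic MDP with horizon two, three states and no actor projection error. It arises because the critic's own exploration noise, passed through a lagging regression and then clipped, makes the critic pessimistic about the optimal action.

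## 1 Introduction

Langevin critics explore by adding Gaussian noise to gradient descent on the critic loss. They need no confidence sets or matrix inverses, which makes them convenient in deep reinforcement learning. Guarantees are known for multi-armed bandits (Mazumdar et al., 2020), linear bandits (Xu et al., 2022) and value iteration in linear MDPs (Ishfaq et al., 2024). Lin et al. (2026) extended them to policy optimization, combining an LMC critic with a projected natural policy gradient (NPG) actor.

The last three analyses ask the chain to mix anew in every episode. This takes $\widetilde\Theta(\kappa_k)$ updates in episode $k$, where the condition number $\kappa_k$ can be of order $k$. In contrast, the experiments of Lin et al. set the number of updates to 100 in linear MDPs and to 1 on Atari.

There are good reasons to suspect that the requirement comes only from the proof. The chain is warm-started and the actor moves slowly. If the regression solution stayed fixed, $J$ gradient steps per episode would shrink the initial error by a factor $(K/2)^{-J/2}$, however large $\kappa_k$ is. Constantly many updates suffice in multi-armed bandits (Mazumdar et al., 2020; Wang et al., 2025). They also suffice for actor-critic with an exploratory behaviour policy (Hamza and Chen, 2026). This leads to the following question:

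<p align="center"><i>How few Langevin updates can an optimistic actor-critic method afford?</i></p>

We answer it for the off-policy algorithm of Lin et al., up to logarithmic factors.

**Table 1.** Worst-case suboptimality after $K$ episodes when only the number of Langevin updates is changed. The dimensions, the horizon and $\log|\mathcal A|$ are at most polylogarithmic in $K$, and the projection error is zero.

| Result | Updates in episode $k$ | Suboptimality |
|---|---|---|
| Lin et al. (2026) | $\widetilde\Theta(\kappa_k)$ | $\widetilde O(K^{-1/2})$ |
| Corollary 4.1 | $\kappa_k/\mathrm{polylog}(K)$ | at least $1/32$ |
| Corollary 4.1 | $J\le\sqrt K/\mathrm{polylog}(K)$ | at least $1/32$ |
| Theorems 4.1 and 4.2 | $J\in[\sqrt K,K]$ | $\widetilde\Theta(\sqrt K/J)$ |

**Contribution 1.** In Section 3, we construct a linear MDP in which a lagging LMC critic persistently underestimates the optimal action. The actor then never plays it, so no data arrive to correct the error.

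**Contribution 2.** In Section 4.1, we prove that at most $J$ updates per episode force suboptimality $\widetilde\Omega(\min\{1,\,J^{-1/2}+(\eta J)^{-1}\})$, where $\eta$ is the actor step size. The bound covers wide ranges of step sizes, temperatures and numbers of chains.

**Contribution 3.** In Section 4.2, we prove a matching upper bound for all linear MDPs at the default step size. It applies after the chain has stopped mixing and optimism has been lost.

## 2 Preliminaries

**Finite-Horizon Linear MDP.** We use the model of Jin et al. (2020), with horizon $H$, a finite action set $\mathcal A$ and a fixed initial state $s_1$. Known features $\phi(s,a)\in\mathbb R^d$ satisfy $\|\phi\|_2\le1$, and
$$\mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\psi_h,\qquad r_h(s,a)=\phi(s,a)^\top\upsilon_h\in[0,1].$$
Here $\|\upsilon_h\|_2\le\sqrt d$, and $\|\int V\,d\psi_h\|_2\le\sqrt d$ for every $V$ with values in $[0,1]$.

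**Learning Objective.** Write $V^\pi$ for the value of $\pi$ at $s_1$ and $V^\star$ for the optimal value. The algorithm outputs the uniform mixture $\bar\pi_K$ of its iterates, and
$$\operatorname{SubOpt}(\bar\pi_K)=\frac1K\sum_{k=1}^K(V^\star-V^{\pi_k}).$$

**The LMC Critic.** In episode $k$, the algorithm adds one trajectory of $\pi_k$ to its data. With $\phi_{j,h}=\phi(s_{j,h},a_{j,h})$, let
$$\Lambda_{k,h}=I+\sum_{j\le k}\phi_{j,h}\phi_{j,h}^\top,\qquad \widehat w_{k,h}=\Lambda_{k,h}^{-1}\sum_{j\le k}\phi_{j,h}\big(r_{j,h}+\widehat V_{k,h+1}(s_{j,h+1})\big).$$
The critic keeps $M$ chains for each step $h$. They start at zero and are carried over between episodes. For $h=H,\dots,1$, each chain performs $J_k$ noisy gradient steps on the ridge loss:
$$w\leftarrow w-\gamma_{k,h}\Lambda_{k,h}(w-\widehat w_{k,h})+\sigma\sqrt{\gamma_{k,h}}\,\nu,\qquad \gamma_{k,h}=\frac1{2\lambda_{\max}(\Lambda_{k,h})}.\tag{1}$$
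Here $\nu\sim\mathcal N(0,I)$ is fresh, and $\sigma^2=1/\beta$ is the temperature. The resulting vectors $w^{(m)}_{k,h}$ define
$$\widehat Q_{k,h}=\operatorname{Clip}_{[0,H-h+1]}\Big(\max_{m\le M}\phi^\top w^{(m)}_{k,h}\Big),\qquad \widehat V_{k,h}(s)=\langle\pi_{k,h}(\cdot\mid s),\widehat Q_{k,h}(s,\cdot)\rangle,$$
with $\widehat V_{k,H+1}=0$. A *schedule* chooses the positive integer $J_k$ as a function of $k$ and the design matrices seen so far.

**The Projected NPG Actor.** The policy is log-linear in features $x(s,a)\in\mathbb R^{d_x}$, and $\pi_1$ is uniform. The actor obtains $\pi_{k+1}$ by a least-squares fit, on a fixed coreset, to the logits of $\pi_{k+1/2}\propto\pi_ke^{\eta\widehat Q_k}$. Its projection error is
$$\varepsilon_{\rm proj}=\frac H\eta\sup_{k,h,s,u}\Big[\mathrm{KL}\big(u\,\|\,\pi_{k+1,h}(\cdot|s)\big)-\mathrm{KL}\big(u\,\|\,\pi_{k+1/2,h}(\cdot|s)\big)\Big].$$

**Default Parameters.** Lin et al. (2026, Theorem 6.2) take
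$$\eta=\sqrt{2\log|\mathcal A|/(KH^2)},\qquad 1\le\sigma=\widetilde O\big(H\sqrt{d^2+d_x}\big),\qquad d\le M=\widetilde O(d).$$
They require $J_k\ge\iota\kappa_k$. Here $\iota$ is a deterministic logarithmic factor, and $\kappa_k\le k+1$ is the largest condition number of the $\Lambda_{k,h}$. They prove that, with probability $1-\delta$,
$$\operatorname{SubOpt}(\bar\pi_K)\le\widetilde O\big(D/\sqrt K+\varepsilon_{\rm proj}\big),\qquad D:=H^2\sqrt{d^4+d^2d_x}.$$
Our $\widetilde O$ hides the same logarithmic factors as theirs, and also $\log J$.

## 3 Constructing the Hard Instance: Two Decoys with Different Lags

Fix $K,\sigma,\eta$ and a gap $\Delta\in(0,1/16]$. Set
$$\ell=\lceil\log K\rceil,\quad \alpha=\ell^7,\quad n_1=\sigma^2\ell^{30},\quad n_2=\sigma^2\ell^{22},\quad n_4=\sigma^2\ell^{12},\quad L=\sigma^2\ell^{31},$$
and assume $1/K\le\eta\le1/L$. We have not optimized the powers of $\ell$.

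The MDP has $H=2$, $d=9\ell^{14}$, states $s_1,s_+,s_-$ and $K^3$ actions. Its state-action pairs fall into seven types. Copies of an action serve only to set its probability under the uniform policy.

| Type | State | Number of actions | Feature | Reward | Next state |
|---|---|---|---|---|---|
| $0$ (safe) | $s_1$ | all remaining | $e_0/2$ | $1-\Delta$ | $s_+$ |
| $1$ (fast decoy) | $s_1$ | $\lceil\eta n_1K^3\rceil$ | $e_1/(2\alpha)$ | $\Delta/\alpha$ | $s_-$ |
| $2$ (slow decoy) | $s_1$ | $\lceil\eta n_2K^3\rceil$ | $e_2/(2\alpha)$ | $0$ | $s_-$ |
| $\star$ (optimal) | $s_1$ | $1$ | $(e_0+e_1-e_2)/2$ | $1$ | $s_+$ |
| $3$ | $s_+$ | all | $e_3/2$ | $1$ | $s_+$ |
| $4$ | $s_-$ | $\lceil\ell^{-18}K^3\rceil$ | $e_4/2$ | $1/2$ | $s_+$ |
| $5$ | $s_-$ | all remaining | $e_5/2$ | $0$ | $s_+$ |

**Linearity.** For $i\in\{0,\dots,5\}$, write the feature as $\phi_i=f_ie_i$ and the reward as $r_i$. Take
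$$\upsilon_h=\sum_i\frac{r_ie_i}{f_i},\qquad \psi_h(s')=\sum_{i\text{ leading to }s'}\frac{e_i}{f_i}.$$
These reproduce the six numbered rows. They also reproduce row $\star$, because
$$\phi_\star=\phi_0+\alpha(\phi_1-\phi_2)\tag{2}$$
and both decoys lead to $s_-$. The norm conditions hold since $\sum_if_i^{-2}=16+8\ell^{14}\le d$. We have $V^\star=2$, and every first action other than $\star$ loses at least $\Delta$.

**The Actor Is Exact.** Let $x(s,a)\in\mathbb R^7$ be the indicator of the type, and let the coreset contain one pair of each type. Every $\widehat Q_{k,h}$ lies in the span of $x$. We solve the actor regression exactly, so $\pi_{k+1}=\pi_{k+1/2}$ and $\varepsilon_{\rm proj}=0$.

**Why Optimism Fails.** The actor plays the decoys about $n_1$ and $n_2$ times and then abandons them. It keeps improving its policy at $s_-$, where it settles on type 4. That type has few samples, so the Langevin noise makes $\widehat V_{k,2}(s_-)$ fluctuate indefinitely.

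This value is the regression target of both decoys. A fully mixed critic passes it to both, and it cancels in (2). With fewer updates, the fast decoy follows its current value while the slow decoy follows its time average. The difference, multiplied by $\alpha$, enters the estimate of $\star$.

All $M$ chains share this error, so their maximum does not remove it. Clipping removes its positive excursions and keeps the negative ones. The actor, which accumulates the estimates, therefore prefers the safe action.

## 4 Analysis of the Critic Budget

### 4.1 Lower Bound

**Theorem 4.1.** *Let $K$ exceed an absolute constant. Let $\sigma\ge1$, $\ell^2\le M\le K$, $1/K\le\eta\le1/L$ and $J\ge1$. Consider the instance of Section 3 with*
$$\Delta=\min\Big\{\frac1{16},\ \frac1{\ell^{16}\sqrt J}+\frac1{\eta LJ}\Big\}.$$
*For every schedule with $J_k\le\max\{J,k/L\}$, with probability $1-O(1/K)$, the optimal action is never played and*
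$$V^\star-V^{\pi_k}\ge\Delta/2\qquad\text{for all }k\le K.$$

*Proof Sketch.* Until $\star$ is played, the design matrices are diagonal. Each coordinate of the critic is then an exponential moving average of its targets, plus noise. Its rate is proportional to the corresponding eigenvalue.

**Separating the rates.** The eigenvalues of types $2$, $4$ and $1$ settle at orders $\sigma^2\ell^8$, $\sigma^2\ell^{12}$ and $\sigma^2\ell^{16}$. Thus the value of $s_-$ moves much faster than the slow decoy and much slower than the fast one.

**Early episodes.** The estimate of $\star$ is at most 2, and that of the safe action is at least $\min\{2,\,2-\Delta+c\sigma/\sqrt k\}$. Our choice of $\Delta$ keeps $\star$ improbable for as long as the critic can mix.

**Late episodes.** Once $k$ is well beyond $JL$ and $\ell/\eta$, the time-averaged estimate of $\star$ is at most $3/2+o(1)$. This is below the estimate of the safe action. Appendix A gives the full proof. $\square$

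**Corollary 4.1.** *For large $K$, each of the following holds with probability $1-O(1/K)$ on some instance from Section 3.*

1. *With the default $\eta,\sigma,M$ and $J_k\le J$, the suboptimality is $\widetilde\Omega(\min\{1,\sqrt K/J\})$. It is at least $1/32$ if $J\le16/(\eta L)=\sqrt K/\mathrm{polylog}(K)$.*
2. *With the default $\eta,\sigma,M$ and $J_k=\lceil\kappa_k/(4L)\rceil$, the suboptimality is at least $1/32$.*
3. *With any $\eta,\sigma,M$ allowed in Theorem 4.1, a deterministic non-decreasing schedule with $W=\sum_kJ_k$ has suboptimality at least $\frac14\min\{\frac1{16},\,\ell^{-16}\sqrt{K/(2W)}\}$.*

*Proof.* On this instance, for fixed $\delta$, the default $\sigma$ and $M\ge d$ are polylogarithmic in $K$, and $\eta=\Theta(\sqrt{\ell/K})$. Hence Theorem 4.1 applies and gives part 1. For part 2, take $J=1$ and use $\lceil\kappa_k/(4L)\rceil\le\max\{1,k/L\}$.

For part 3, monotonicity gives $J_k\le2W/K$ for $k\le\lceil K/2\rceil$. Apply the theorem to the schedule capped at $J=2W/K$. Its first $\lceil K/2\rceil$ policies are those of the original schedule. $\square$

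By part 3, accuracy $\epsilon<1/64$ requires $W\ge K/(32\ell^{32}\epsilon^2)$ updates per chain. For $K\ge\epsilon^{-2}$ this is $\widetilde\Omega(\epsilon^{-4})$, which the prescription of Lin et al. attains.

**Comparison to Phan et al. (2019).** They showed that small errors in approximate posterior sampling can cause linear regret in bandits, using specially chosen approximations. Here the error is the one that update (1) itself produces. The construction also draws on two classical observations. Off-policy linear bootstrapping can amplify errors (Baird, 1995), and a nonlinearity can turn centred value noise into bias (Thrun and Schwartz, 1993). We know of no earlier lower bound on the number of Langevin updates in linear MDPs.

### 4.2 Upper Bound

**Theorem 4.2.** *Consider any linear MDP in the setting of Theorem 6.2 of Lin et al. (2026), with the default $\eta,\sigma,M$. Let $J_k=J$ for an arbitrary integer $J\ge1$. With probability at least $1-\delta$,*
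$$\operatorname{SubOpt}(\bar\pi_K)\le\widetilde O\Big(\frac D{\sqrt K}+\frac{D\sqrt K}J\Big)+2\varepsilon_{\rm proj}.$$

*Proof Sketch.* The critic mixes during the first $k_0=\widetilde\Theta(\min\{J,K\})$ episodes, so these policies are good on average. Afterwards its error has no fixed sign. A stability lemma for gradient descent with growing Hessians shows that the error exceeds the usual confidence width by a factor of only $\widetilde O(1+\sqrt{K/J})$.

We then compare the later iterates with the first $k_0$ policies. The data cover those policies, so this comparison needs no optimism. Appendix B gives the full proof. $\square$

**Comparison to Lin et al. (2026).** Theorem 4.2 recovers their rate for $J\ge K$ and extends it to every smaller budget. For $J\le K$ it matches Corollary 4.1. Consequently, no bound that is polynomial in $d$, $d_x$, $H$ and $\log|\mathcal A|$ can improve on it by a power of $K$. Sublinear regret begins at $J\approx\sqrt K$, and $\sqrt K$ regret begins at $J\approx K$.

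## 5 Conclusion

We determined how the off-policy actor-critic method of Lin et al. degrades as its Langevin budget shrinks. Its prescribed number of critic updates is necessary up to logarithmic factors, despite warm starts and a slow, exact actor.

The lower bound is asymptotic and concerns the analyzed algorithm, with its clipping rule and a single temperature. It does not cover preconditioned updates, which remove the condition number in linear models (Xu et al., 2022), or the variants used in experiments. The on-policy setting, step-dependent temperatures, and schedules that spend their budget in rare bursts are left for future work.

## Appendix A. Proof of the Lower Bound

Throughout, $c,C>0$ are absolute constants that may change between occurrences. Asymptotic notation is uniform over the allowed parameters, and "with high probability" means with probability $1-O(1/K)$. All episode indices are at most $K$, so statements about later episodes are vacuous.

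We write $\pi_k(i)$ for the total probability of type $i$ at its state, and $\widehat Q_k(i)$ for its estimate. Types $0,1,2,\star$ refer to step 1, and types $3,4,5$ to step 2. Define
$$T=\lceil1/\eta\rceil\in[L,K],\qquad k_1=2\ell T,\qquad k_2=\max\{k_1,\lceil JL\rceil\}.$$

### A.1 An Auxiliary Run

We modify the interaction by *substituting* a safe action in two cases:

- the actor draws $\star$;
- the actor draws a decoy after episode $k_1$.

The algorithm records the substituted action. Lemmas A.1–A.4 concern this auxiliary run. We show afterwards that, with high probability, no substitution occurs.

Let $N_{k,i}$ be the number of samples of type $i$ after $k$ episodes. The design matrices are diagonal, and the entry of type $i$ is $\lambda_{k,i}=1+f_i^2N_{k,i}$. Transitions are deterministic, so all samples of type $i$ have the same regression target $Y_{k,i}\in[0,2]$. It equals $r_i$ plus the current estimated value of the next state.

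Let $h$ be the step of type $i$. Unrolling (1) within an episode gives $\phi_i^\top w^{(m)}_{k,h}=F_{k,i}+Z^m_{k,i}$, where
$$F_{k,i}=\rho_{k,i}F_{k-1,i}+(1-\rho_{k,i})\Big(1-\frac1{\lambda_{k,i}}\Big)Y_{k,i},\qquad Z_{k,i}=\rho_{k,i}Z_{k-1,i}+\omega_{k,i}\nu_{k,i},\tag{3}$$
$$\rho_{k,i}=(1-\gamma_{k,h}\lambda_{k,i})^{J_k},\qquad \omega_{k,i}^2=\frac{\sigma^2f_i^2(1-\rho_{k,i}^2)}{\lambda_{k,i}(2-\gamma_{k,h}\lambda_{k,i})}.\tag{4}$$
Both recursions start at zero, and $F_{k,i}\in[0,2]$. Given the history through trajectory $k$, the vector $\nu_{k,i}$ is standard Gaussian in $\mathbb R^M$, and $\rho_{k,i},\omega_{k,i}$ are known.

Put $P_i(j,k)=\prod_{t=j+1}^k\rho_{t,i}$. We will repeatedly use the telescoping identity
$$\sum_{t=j+1}^k(1-\rho_{t,i})P_i(t,k)=1-P_i(j,k).\tag{5}$$
For $t\le k$ and $k\ge4$, we have $\gamma_{t,h}\ge1/(2+t/2)\ge1/k$. Since $J_t\ge1$, this gives
$$P_i(j,k)\le e^{-\lambda_{j,i}/2}\le1/\lambda_{j,i}\qquad\text{for }k\ge\max\{2j,4\}.\tag{6}$$

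### A.2 Preliminary Properties

**Lemma A.1.** *Let $k\ge4$ and $j=\lfloor k/2\rfloor$. Then $F_{k,i}$ is within $4/\lambda_{j,i}$ of the convex hull of $\{Y_{t,i}:j<t\le k\}$. With high probability, for all such $k$ and all $i\in\{0,\dots,5\}$,*
$$\|Z_{k,i}\|_\infty\le C\sigma\sqrt{\ell/N_{j,i}},\qquad \|Z_{k,i}\|_2\le C\sigma\sqrt{M/N_{j,i}}.$$

*Proof.* Unroll (3) from $j$ and use (5). The starting value contributes an error of at most $2P_i(j,k)$, and the regularizer at most $2/\lambda_{j,i}$. Now (6) gives the first claim.

For each $j\ge0$, condition on the history through episode $j$. By (4) and the monotonicity of $\lambda_{k,i}$, the process $(Z_{k,i}-P_i(j,k)Z_{j,i})_{k\ge j}$ satisfies Lemma C.1 with $v=\sigma^2f_i^2/\lambda_{j,i}$. Apply that lemma to each coordinate, with a union bound over $j,i,m$.

The case $j=0$ gives $\|Z_{k,i}\|_\infty\le C\sigma f_i\sqrt\ell$ for all $k$. The general case then gives
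$$\|Z_{k,i}\|_\infty\le C\sigma f_i\sqrt\ell\,\big(\lambda_{j,i}^{-1/2}+P_i(j,k)\big).$$
Conclude with (6) and $f_i^2/\lambda_{j,i}\le1/N_{j,i}$. The Euclidean bound follows in the same way from Lemma C.1 in dimension $M\ge\ell$. $\square$

**Lemma A.2 (Sample Counts).** *With high probability, for all $k$ and $i\in\{1,2\}$,*
$$\pi_k(i)\le C\eta n_ie^{-\eta k},\qquad \pi_k(5)\le C\ell^{18}e^{-0.4\eta k}.\tag{7}$$
*Moreover, for all $k\ge T$, we have $N_{k,i}=\Theta(n_i)$ for $i\in\{1,2,4\}$, and $N_{k,0}=N_{k,3}\ge k/2$.*

*Proof.* All estimates lie in $[0,2]$. Hence, up to episode $4T+1$, every action probability is within a factor $e^{10}$ of its initial value. In each of the first $T$ episodes, the conditional probability of observing type $i$ is therefore at least

- $c\eta n_i$ for $i\in\{1,2,4\}$;
- $c\eta n_1$ for $i=5$;
- $3/4$ for $i\in\{0,3\}$, because $\eta n_1\le1/\ell$.

Each count $N_{T,i}$ stochastically dominates the corresponding binomial variable. By the Chernoff bound, with high probability it is at least half that variable's mean. This proves the lower bounds on $N_{k,i}$ for $i\in\{1,2,4\}$. It also gives $N_{T,i}\ge c\sigma^2\ell^{12}$ and $\lambda_{T,i}\ge c\ell^8$ for all six types.

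Lemma A.1 now shows that $\widehat Q_k(i)=r_i+o(1)$ for $i\in\{3,4,5\}$ and $k\ge2T$. Applying it at step 1 gives, for $k\ge4T$,
$$\widehat Q_k(0)\ge2-\Delta-o(1),\qquad \widehat Q_k(1),\ \widehat Q_k(2)\le\tfrac12+o(1).$$
From episode $4T$ on, each decoy thus trails the safe action by at least 1, and $\widehat Q_k(4)-\widehat Q_k(5)\in[0.4,0.6]$. The NPG update yields (7), as well as $\pi_k(4)\le C\ell^{-18}e^{0.6\eta k}$.

The conditional probabilities of observing decoy $i$ therefore sum to $O(n_i)$. For type 4, they sum to at most
$$\sum_k\big(\pi_k(1)+\pi_k(2)\big)\pi_k(4)\le C\eta n_1\ell^{-18}\sum_ke^{-0.4\eta k}=O(n_4).$$
For indicators $I_k$ with conditional means $p_k$, the process $\exp\sum_{t\le k}(I_t-2p_t)$ is a supermartingale. Hence $\sum_kI_k\le2\sum_kp_k+\ell$ with high probability, which proves the upper bounds on the counts. Finally, $N_{k,0}=N_{k,3}=k-O(n_1)\ge k/2$, since $k\ge T\ge\ell n_1$. $\square$

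On this event, for $k\ge T$, types 0 and 3 carry the largest eigenvalues at their steps. Consequently,
$$\gamma_{k,h}=\Theta(1/k),\quad \lambda_{k,2}=\Theta(\sigma^2\ell^8),\quad \lambda_{k,4}=\Theta(\sigma^2\ell^{12}),\quad \lambda_{k,1}=\Theta(\sigma^2\ell^{16}).\tag{8}$$

**Lemma A.3 (The Safe Action).** *With high probability, for all $k>4T$,*
$$\widehat Q_k(0)\ge\min\{2,\ 2-\Delta+c\sigma/\sqrt k\}.$$

*Proof.* Fix $i\in\{0,3\}$ and $k>2T$. On the preceding events,
$$\rho_{k,i}=2^{-J_k}\le\tfrac12,\qquad \omega_{k,i}=\Theta(\sigma/\sqrt k),\qquad \|Z_{k-1,i}\|_2\le C\sqrt M\,\omega_{k,i}.$$
These three properties are decided before $\nu_{k,i}$ is drawn. When they hold, at least $M/2$ coordinates satisfy $|Z^m_{k-1,i}|\le\sqrt2\,C\omega_{k,i}$. Each of these independently has $Z^m_{k,i}\ge\omega_{k,i}$ with probability at least $c$. Since $M\ge\ell^2$, a union bound shows that, with high probability, $\max_mZ^m_{k,i}\ge c\sigma/\sqrt k$ for all such $k$ and $i$.

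Lemma A.1 gives $F_{k,3}\ge1-C/k$, so $\widehat Q_k(3)=1$ for $k>2T$. Hence $Y_{k,0}=2-\Delta$ for $k>2T$, and $F_{k,0}\ge2-\Delta-C/k$ for $k>4T$. Adding $\max_mZ^m_{k,0}$ proves the claim. $\square$

### A.3 Pessimism at the Optimal Action

**Lemma A.4.** *With high probability, for all $k\ge8k_2$,*
$$\frac1{k-4k_2}\sum_{t=4k_2+1}^k\widehat Q_t(\star)\le\frac32+o(1).$$

*Proof.* Condition on a history through episode $k_2$ whose counts satisfy Lemma A.2. Only types 0 and 3 are played afterwards. All later design matrices, and hence all later coefficients in (4), are then deterministic.

Write $\lambda_1,\lambda_2,\lambda_4$ for the three frozen eigenvalues. For $k>k_2$, we have $J_k\le k/L$, so $J_k\gamma_{k,h}\lambda_i=o(1)$ for $i\in\{1,2,4\}$. By (8),
$$1-\rho_{k,i}=\Theta(\lambda_iJ_k/k)\qquad(i\in\{1,2,4\},\ k>k_2).\tag{9}$$

Define
$$\widetilde Z_k=Z_{k,4}-P_4(k_2,k)Z_{k_2,4},\qquad X_k=\max_m\widetilde Z_k^m,\qquad \tau^2=\frac{\sigma^2}{8\lambda_4}=\Theta(\ell^{-12}).$$
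Under the conditioning, $\widetilde Z$ is a centred Gaussian process with independent, identically distributed coordinates. Every new probabilistic estimate below concerns only $\widetilde Z$. We combine these estimates pathwise with Lemmas A.1 and A.2.

Since $\gamma_{k,2}\lambda_4=O(\ell^{-19})$, equation (4) gives
$$\omega_{k,4}^2=\tau^2\big(1+O(\ell^{-19})\big)(1-\rho_{k,4}^2)\le2\tau^2(1-\rho_{k,4}^2).$$
The variances telescope. By (6), for $k\ge2k_2$ each coordinate of $\widetilde Z_k$ has variance $\tau^2(1+O(\ell^{-19}))$.

Let $G$ be the maximum of $M$ independent standard Gaussians, and put $\mu=\tau\mathbb EG=O(\tau\sqrt\ell)$. Then
$$X_k\overset{d}{=}\tau\big(1+O(\ell^{-19})\big)G\qquad(k\ge2k_2).\tag{10}$$

**The common target.** Let $k\ge2k_2$. By Lemma A.1, $F_{k,4}=\frac12+O(\ell^{-12})$ and $\|Z_{k,4}\|_\infty=o(1)$, so the estimate of type 4 is not clipped. Together with (6) and (7), this gives $|X_k|=o(1)$ and
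$$\widehat V_{k,2}(s_-)=\tfrac12+X_k+O(\ell^{-8}).$$
For $k\ge4k_2$ and $i\in\{1,2\}$, unroll (3) from $2k_2$ and use $1/\lambda_i=O(\ell^{-8})$. We obtain
$$F_{k,i}=r_i+\tfrac12+\sum_{t=2k_2+1}^kc_{t,i}X_t+O(\ell^{-8}),\qquad c_{t,i}:=(1-\rho_{t,i})P_i(t,k).\tag{11}$$
By (5) and (6), the weights $c_{t,i}$ sum to a number in $[1-O(\ell^{-8}),1]$.

**The slow decoy follows the mean.** By (8) and (9), $c_{t,2}\le C\ell^{-4}(1-\rho_{t,4})$. The maximum of the coordinates is a 1-Lipschitz function. Lemma C.2, (10) and a union bound over $k$ therefore give, with high probability,
$$\sum_tc_{t,2}X_t=\mu+O\big(\tau\sqrt{\ell\cdot\ell^{-4}}\big)=\mu+O(\ell^{-15/2}).\tag{12}$$

**The fast decoy follows the current value.** Let $k_2<t<k$ and $P=P_4(t,k)$. The increment $\widetilde Z^m_k-\widetilde Z^m_t$ has variance at most
$$2\tau^2\big((1-P)^2+1-P^2\big)=4\tau^2(1-P)\le4\tau^2\sum_{u=t+1}^k(1-\rho_{u,4}).$$
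Apply the Gaussian tail bound, a union bound over $t,k,m$, and (9). With high probability,
$$|X_k-X_t|^2\le C\tau^2\ell^{-3}\sum_{u=t+1}^k(1-\rho_{u,1}).$$
Telescoping gives $\sum_{t<u}c_{t,1}\le P_1(u-1,k)\le P_1(u,k)$. Hence, by (5),
$$\sum_tc_{t,1}\sum_{u=t+1}^k(1-\rho_{u,1})\le\sum_u(1-\rho_{u,1})P_1(u,k)\le1.$$
The Cauchy–Schwarz inequality now yields
$$\sum_tc_{t,1}X_t=X_k+O(\ell^{-15/2}).\tag{13}$$

**The estimate of $\star$.** By Lemma A.1,
$$\|Z_{k,0}\|_\infty+\alpha\|Z_{k,1}\|_\infty+\alpha\|Z_{k,2}\|_\infty\le C\alpha\sigma\sqrt{\ell/n_2}=o(1).$$
Also, $F_{k,0}\le2-\Delta$, $\alpha(r_1-r_2)=\Delta$ and $\alpha\ell^{-15/2}=o(1)$. Substituting (11)–(13) into (2) gives, for $k\ge4k_2$,
$$\widehat Q_k(\star)\le U_k+o(1),\qquad U_k:=\operatorname{Clip}_{[0,2]}\big(2+\alpha(X_k-\mu)\big).$$
By Lemma C.3 and (10), with probability at least $1/4$,
$$\alpha(X_k-\mu)\le-c\alpha\tau/\sqrt\ell\le-2.$$
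The last step uses $\alpha\tau=\Theta(\ell)$. Thus $\Pr(U_k=0)\ge1/4$, and $\mathbb EU_k\le3/2$.

**Averaging over episodes.** Fix $k\ge8k_2$. For $4k_2<t\le k$, (9) and $J_t\ge1$ give
$$\frac1{k-4k_2}\le\frac2k\le C\ell^{-12}(1-\rho_{t,4}).$$
Each $U_t$ is the same $\alpha$-Lipschitz function of $\widetilde Z_t$. By Lemma C.2 and a union bound over $k$, with high probability their average is within $O(\alpha\tau\ell^{-6}\sqrt\ell)=o(1)$ of its mean. $\square$

### A.4 Proof of Theorem 4.1

Work on the events of Lemmas A.1–A.4. The NPG update and $\pi_1(0)\ge1/2$ give
$$\pi_{k+1}(\star)\le2K^{-3}e^{S_k},\qquad S_k:=\eta\sum_{t\le k}\big(\widehat Q_t(\star)-\widehat Q_t(0)\big).$$

**Early episodes.** The episodes $t\le4T$ contribute at most 10 to $S_k$. By Lemma A.3 and $\widehat Q_t(\star)\le2$, any subset of the episodes $4T<t\le8k_2$ contributes at most
$$8\eta k_2\max\big\{0,\ \Delta-c\sigma/\sqrt{8k_2}\big\}.\tag{14}$$
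There are two cases.

- If $k_2=2\ell T$, then $\Delta\le1/16$ bounds (14) by $\ell\eta T\le\ell+1$.
- Otherwise $k_2\le2JL$, so $c\sigma/\sqrt{8k_2}\ge\ell^{-16}J^{-1/2}$ for large $K$. The definition of $\Delta$ then bounds (14) by $8\eta k_2/(\eta LJ)\le16$.

**Late episodes.** For $k\ge8k_2$, the episodes in $(4k_2,k]$ make a negative total contribution. Indeed, the average estimate of $\star$ is at most $3/2+o(1)$ by Lemma A.4, while $\widehat Q_t(0)\ge31/16$ by Lemma A.3.

Hence $S_k\le\ell+C$ for all $k$, and $\pi_k(\star)=O(K^{-2})$.

**Removing the substitutions.** Let $p_k$ be the conditional probability of a substitution in episode $k$. By (7) and $n_1\le K$, with high probability
$$\sum_kp_k\le\sum_k\pi_k(\star)+\sum_{k>k_1}\big(\pi_k(1)+\pi_k(2)\big)=O(1/K)+O(n_1e^{-2\ell})\le C/K.$$
The expected number of substitutions in episodes $k$ with $\sum_{t\le k}p_t\le C/K$ is at most $C/K$. So, with high probability, there is no substitution at all.

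When driven by the same randomness, the true and auxiliary runs then coincide. In particular, $\star$ is never played, and $V^\star-V^{\pi_k}\ge\Delta(1-\pi_k(\star))\ge\Delta/2$ for every $k$. $\square$

## Appendix B. Proof of the Upper Bound

Let $w^\star_{k,h}=\upsilon_h+\int\widehat V_{k,h+1}\,d\psi_h$, so that $\|w^\star_{k,h}\|_2\le2H\sqrt d$. The Bellman error is $\xi_{k,h}=\phi^\top w^\star_{k,h}-\widehat Q_{k,h}$. Set
$$\Gamma=H\sqrt{d^3+dd_x},\qquad B_k(\pi)=\sum_h\mathbb E_\pi\|\phi(s_h,a_h)\|_{\Lambda_{k,h}^{-1}}.$$

### B.1 Results from Lin et al. (2026)

We use four facts. The first is deterministic, and each of the others holds with probability at least $1-\delta$.

**(F1)** For every policy $\pi$ and $n\le K$,
$$\sum_{k\le n}(V^\pi-V^{\pi_k})\le H^2\sqrt{2K\log|\mathcal A|}+n\varepsilon_{\rm proj}+\sum_{k\le n}\sum_h\big(\mathbb E_\pi\xi_{k,h}-\mathbb E_{\pi_k}\xi_{k,h}\big).$$
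This combines their Theorem 4.1 and Lemma E.3. The latter is stated for $\pi^\star$, but its proof is a value-difference identity valid for any comparator.

**(F2)** If $J_k\ge\iota\kappa_k$ for all $k$, then $-\widetilde O(\Gamma)\|\phi\|_{\Lambda_{k,h}^{-1}}\le\xi_{k,h}\le0$ everywhere (their Lemmas D.3 and F.2).

**(F3)** For any critic and any fixed $n$, $\sum_{k\le n}B_k(\pi_k)\le\widetilde O(H\sqrt{dn})$ (their Lemma F.3).

**(F4)** Fix a radius $R$ that is polynomial in the problem parameters. For all $(k,h)$ with $h=H$ or $\max_m\|w^{(m)}_{k,h+1}\|_2\le R$,
$$\Big\|\sum_{j\le k}\phi_{j,h}\big[\widehat V_{k,h+1}(s_{j,h+1})-\mathbb P_h\widehat V_{k,h+1}(s_{j,h},a_{j,h})\big]\Big\|_{\Lambda_{k,h}^{-1}}\le\widetilde O\big(H\sqrt{d^2+d_x}\big).$$
This is Lemma D.4 of Jin et al. (2020), with the covering and parameter bounds in Lemmas 6.1 and F.1 of Lin et al. It is uniform over a fixed function class, so it holds for every schedule.

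### B.2 Error Bound without Mixing

**Lemma B.1.** *For $J_k=J$, with probability $1-O(\delta)$, for all $k,h,s,a$,*
$$|\xi_{k,h}(s,a)|\le\Gamma_J\|\phi(s,a)\|_{\Lambda_{k,h}^{-1}},\qquad \Gamma_J=\widetilde O\big(\Gamma(1+\sqrt{K/J})\big).$$

*Proof.* Fix $h$ and $m$, and number the $KJ$ updates of the chain consecutively. Split the iterate as $u_t+\zeta_t$, where both parts start at zero and
$$u_t=u_{t-1}-\gamma_t\Lambda_t(u_{t-1}-\widehat w_t),\qquad \zeta_t=(I-\gamma_t\Lambda_t)\zeta_{t-1}+\sigma\sqrt{\gamma_t}\,\nu_t.$$
Since $\|I-\gamma_t\Lambda_t\|_2\le1-\gamma_t$, Lemma C.1 applies to $\zeta$ with $v=\sigma^2$. Lemma C.4 applies to $u$, with $\gamma_t\in[1/(2K+2),1/2]$. A union bound over $h$ and $m$ gives
$$\|w^{(m)}_{k,h}\|_2\le\widetilde O\Big(\sigma\sqrt d+\max_{j\le k}\|\widehat w_{j,h}\|_2\Big).\tag{15}$$

The crude bound $\|\widehat w_{j,h}\|_2\le KH$ in (15) supplies a deterministic radius $R$ for (F4). The vector $\Lambda_{k,h}(\widehat w_{k,h}-w^\star_{k,h})$ equals the sum in (F4) minus $w^\star_{k,h}$. Therefore,
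$$\|\widehat w_{k,h}-w^\star_{k,h}\|_{\Lambda_{k,h}}\le\widetilde O(\Gamma).\tag{16}$$
In particular, $\|\widehat w_{k,h}\|_2\le\widetilde O(\Gamma)$. A second use of (15) gives $\|w^{(m)}_{k,h}\|_2\le\widetilde O(\Gamma)$.

Within episode $k$,
$$w^{(m)}_{k,h}-\widehat w_{k,h}=(I-\gamma_{k,h}\Lambda_{k,h})^J\big(w^{(m)}_{k-1,h}-\widehat w_{k,h}\big)+\zeta'.$$
Here $\zeta'$ is conditionally a centred Gaussian with covariance at most $\sigma^2\Lambda_{k,h}^{-1}$. So $\|\zeta'\|_{\Lambda_{k,h}}\le\widetilde O(\sigma\sqrt d)$ for all $k,h,m$ with probability $1-\delta$. Every eigenvalue $\lambda$ of $\Lambda_{k,h}$ satisfies
$$\lambda(1-\gamma_{k,h}\lambda)^{2J}\le\frac1{2eJ\gamma_{k,h}}\le\frac KJ.$$
Together with (16), this gives $\|w^{(m)}_{k,h}-w^\star_{k,h}\|_{\Lambda_{k,h}}\le\Gamma_J$.

The Cauchy–Schwarz inequality now bounds the error of each chain, and hence of their maximum. Clipping cannot increase this error, because $\phi^\top w^\star_{k,h}\in[0,H-h+1]$. $\square$

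### B.3 Proof of Theorem 4.2

Let $k_0=\min\{K,\lfloor J/(2\iota)\rfloor\}$. If $k_0=0$, the claim follows from $\operatorname{SubOpt}\le H$. Otherwise $k_0=\widetilde\Omega(\min\{J,K\})$.

**The first $k_0$ policies.** For $k\le k_0$, we have $J\ge\iota\kappa_k$. During these episodes, the run coincides with one that uses $\max\{J,\lceil\iota\kappa_k\rceil\}$ updates. Hence (F2) holds for $k\le k_0$.

Put $\overline V=k_0^{-1}\sum_{j\le k_0}V^{\pi_j}$. Then (F1)–(F3), with $\pi=\pi^\star$ and $n=k_0$, give
$$V^\star-\overline V\le\widetilde O\Big(\frac{H^2\sqrt K}{k_0}+\frac D{\sqrt{k_0}}\Big)+\varepsilon_{\rm proj}.\tag{17}$$

**Changing the comparator.** Apply (F1) with $n=K$ and $\pi=\pi_j$, and average over $j\le k_0$. This is allowed because (F1) holds pathwise for every policy.

For $k\le k_0$, we have $\mathbb E_{\pi_j}\xi_{k,h}\le0$ by (F2). For $k>k_0$, Lemma B.1, the inequality $\Lambda_{k,h}\succeq\Lambda_{j,h}$ and (F3) give
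$$\frac1{k_0}\sum_{j\le k_0}\sum_h\mathbb E_{\pi_j}\xi_{k,h}\le\frac{\Gamma_J}{k_0}\sum_{j\le k_0}B_j(\pi_j)\le\widetilde O\big(\Gamma_JH\sqrt{d/k_0}\big).$$
Likewise, $-\sum_{k,h}\mathbb E_{\pi_k}\xi_{k,h}\le\widetilde O(\Gamma_JH\sqrt{dK})$. Since $\Gamma H\sqrt d=D$, we obtain
$$\overline V-\frac1K\sum_kV^{\pi_k}\le\widetilde O\Big(\frac{D(1+\sqrt{K/J})}{\sqrt{k_0}}\Big)+\varepsilon_{\rm proj}.\tag{18}$$

**Putting everything together.** Add (17) and (18). Apart from $2\varepsilon_{\rm proj}$, the sum is $\widetilde O(D/\sqrt K)$ if $J\ge K$, and $\widetilde O(D\sqrt K/J)$ otherwise. Rescaling $\delta$ by a constant finishes the proof. $\square$

## Appendix C. Technical Tools

**Lemma C.1 (Adaptive Gaussian Recursions).** *Let $Z_0=0$ and $Z_t=A_tZ_{t-1}+\omega_t\nu_t$ in $\mathbb R^p$. Suppose that, given the past, $A_t$ and $\omega_t$ are known and $\nu_t\sim\mathcal N(0,I)$. Suppose also that $\omega_t^2\le v(1-\|A_t\|_2^2)$ for a constant $v>0$. Then, with probability $1-\delta$,*
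$$\|Z_t\|_2^2\le4v\big(p+\log(2n^2/\delta)\big)\qquad\text{for all }t\le n.$$

*Proof.* Put $\Psi_t=\exp(\|Z_t\|_2^2/(4v))$, $u=1-\|A_t\|_2^2$ and $a=u/(2-u)\in[0,1]$. The Gaussian integral gives
$$\mathbb E[\Psi_t\mid\text{past}]\le(1-u/2)^{-p/2}\,\Psi_{t-1}^{(1-u)/(1-u/2)}=(1+a)^{p/2}\,\Psi_{t-1}^{1-a}.$$
This is at most $(e^p)^a\Psi_{t-1}^{1-a}\le e^p+\Psi_{t-1}$. Thus $\mathbb E\Psi_t\le2ne^p$. Apply Markov's inequality and a union bound. $\square$

**Lemma C.2 (Weighted Time Averages).** *Let $Z_0=0$ and $Z_t=\rho_tZ_{t-1}+\omega_t\nu_t$, with independent standard Gaussian vectors $\nu_t$. Let the coefficients be deterministic, with $\rho_t\in[0,1]$ and $\omega_t^2\le v(1-\rho_t^2)$. Let $g$ be 1-Lipschitz. Suppose deterministic weights $c_t\ge0$ satisfy $\sum_tc_t\le1$ and $c_t\le\theta(1-\rho_t)$. Then $S=\sum_tc_tg(Z_t)$ satisfies, with probability $1-\delta$,*
$$|S-\mathbb ES|\le\sqrt{8\theta v\log(2/\delta)}.$$

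*Proof.* Let $P(j,t)=\prod_{u=j+1}^t\rho_u$ and $W_j=\sum_{t\ge j}c_tP(j,t)$. As a function of all the $\nu_j$, the variable $S$ has squared Lipschitz constant at most $\sum_j\omega_j^2W_j^2$. Telescoping gives
$$W_j\le\theta+\theta\sum_{t>j}(1-\rho_t)P(j,t-1)\le2\theta,$$
$$\sum_j\omega_j^2W_j\le2v\sum_tc_t\sum_{j\le t}(1-\rho_j)P(j,t)\le2v.$$
The squared Lipschitz constant is therefore at most $4\theta v$. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) gives $\Pr(|S-\mathbb ES|>z)\le2e^{-z^2/(8\theta v)}$. $\square$

**Lemma C.3 (Lower Fluctuations of a Gaussian Maximum).** *Let $G$ be the maximum of $M$ independent standard Gaussians, and let $b=1+\sqrt{2\log M}$. Then $\Pr(G\le\mathbb EG-1/(10b))\ge1/4$.*

*Proof.* Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. The function $\Phi^M$ is log-concave, and $\Phi^M(G)$ is uniform on $[0,1]$. Jensen's inequality gives $\log\Phi^M(\mathbb EG)\ge-1$. Hence $\Pr(G\le\mathbb EG)\ge1/e$, a form of the inequality of Grünbaum (1960).

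We have $\varphi(z)\le(1+|z|)(1-\Phi(z))$. For $z\ge0$ this follows from Birnbaum (1942), and for $z<0$ from $\varphi<1/2$. Also, $M(1-\Phi)\Phi^{M-1}\le1$. So the density $M\varphi\Phi^{M-1}$ of $G$ is at most $1+|z|$.

For $|z|\ge\sqrt{2\log M}$, the density is also at most $M\varphi(z)\le1$. It is therefore at most $b$ everywhere, and the probability in question is at least $1/e-1/10>1/4$. $\square$

The last lemma adapts the time-weighted energy estimate for gradient flows (Brezis, 1973) to growing Hessians, which need not commute.

**Lemma C.4 (Stability under Moving Targets).** *Let $0\preceq\Lambda_1\preceq\dots\preceq\Lambda_n$, and let $\gamma_t>0$ satisfy $\gamma_t\Lambda_t\preceq I$. If $u_0=0$ and $u_t=u_{t-1}-\gamma_t\Lambda_t(u_{t-1}-v_t)$, then*
$$\|u_n\|_2\le\sqrt{1+\log\big(\textstyle\sum_t\gamma_t/\gamma_n\big)}\ \max_t\|v_t\|_2.$$

*Proof.* Take a unit vector $y_n$ and define $y_{t-1}=(I-\gamma_t\Lambda_t)y_t$. Then $y_n^\top u_n=\sum_t\gamma_ty_t^\top\Lambda_tv_t$, so it suffices to bound $\sum_t\gamma_t\|\Lambda_ty_t\|_2$.

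Let $b_t=y_t^\top\Lambda_ty_t$ and $b_0=0$. Since $(I-\gamma_t\Lambda_t)^2\preceq I-\gamma_t\Lambda_t$ and $\Lambda_{t-1}\preceq\Lambda_t$,
$$\gamma_tb_t\le\|y_t\|_2^2-\|y_{t-1}\|_2^2,\qquad b_{t-1}\le y_{t-1}^\top\Lambda_ty_{t-1}\le b_t-\gamma_t\|\Lambda_ty_t\|_2^2.$$
With $S_t=\sum_{j=t}^n\gamma_j$, summation by parts gives
$$\sum_tS_t\gamma_t\|\Lambda_ty_t\|_2^2\le\sum_tS_t(b_t-b_{t-1})=\sum_t\gamma_tb_t\le1.$$
Finally, $\sum_t\gamma_t/S_t\le1+\log(S_1/S_n)$. The Cauchy–Schwarz inequality completes the proof. $\square$
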